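# A Cut-Set Theorem for Linear Distributed Observers With Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a network of linear time-invariant (LTI) observers can reconstruct, at every node, the state of an LTI plant whose inputs are arbitrary and only partly known at each node. The input matrix has full column rank, and the network is any directed graph of point-to-point scalar channels. Existing conditions for this problem refer to particular observer architectures. We prove that an observer of some finite order exists if and only if, for every set of nodes, the nullity of its Rosenbrock matrix on the closed right half-plane and its rank defect at infinity do not exceed the number of channels entering the set. No spare channel is required. This statement allows received signals to be forwarded instantly. When they cannot be, only the condition at infinity changes, and we give its exact replacement. For discrete-time estimation with a finite lag, we obtain exact conditions under link delays and periodic switching, and a lower bound that also applies to continuous nonlinear observers. Examples show that feedback around the network can be unavoidable, and that the theorem fails for shared broadcast channels.

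## 1 Introduction

A large plant is usually operated by many devices, each of which reads a few outputs and commands a few inputs. Distributed estimation asks every device to recover the whole state by communicating with its neighbours. When the inputs are absent or known everywhere, the detectability conditions for this task are well understood [1, 2]. So is the case of a single observer facing unknown inputs, which exists exactly when a rank condition holds and the Rosenbrock matrix is injective on the closed right half-plane [3].

Yang, Barboni, Rezaee and Parisini [4] joined these problems by introducing the distributed unknown input observer (DUIO). Their nodes exchange full state estimates. Each node must satisfy the rank condition by itself, and certain undetectable subspaces must intersect trivially. The local rank condition is also used in [5]. Disarò, Fattore and Valcher [6] characterize the existence of a class of discrete-time DUIOs with augmented states. Zhao, Yang, Parisini and Chen [7] replace the local rank condition by a joint geometric condition that is necessary and sufficient for their design. Other designs that avoid the local rank condition appear in [8, 9].

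Each of these results starts from a chosen architecture. To our knowledge, it has remained open which plants and networks admit a linear DUIO at all. If links have unlimited dimension and forward instantly, all data can be sent to all nodes and [3] gives the answer. The real question is therefore how much communication unknown inputs require, and where. Our contributions, for plants whose input matrix has full column rank, are the following.

- We characterize existence among all finite-dimensional continuous-time LTI observers of the general form (3), for any directed graph and any number of scalar channels on each link. We do so both with and without instant forwarding (Theorem 3). No node has to decouple its unknown inputs alone, and the inputs need not be bounded.
- In discrete time, with a finite estimation lag, we characterize existence of time-invariant and of periodic linear observers under arbitrary fixed link delays. We also give a cut bound for continuous nonlinear observers whose error is bounded uniformly in the input (Theorem 4).

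The difficulty is specific to unknown inputs. They can saturate a cut at every frequency. A node may then have to invert a square transfer matrix, whose unstable zeros persist under small changes of the gains. Generic choices, which give the rank theorems of linear network coding [10, 11], therefore do not suffice. Several determinants must be kept free of unstable zeros at once. This resembles simultaneous stabilization, for which no rational test exists already for three plants [12]. Such an obstruction does arise for broadcast channels (Example 2).

We show that it never arises for point-to-point channels. At one frequency, the problem is solved by the arborescence packing theorem of Durand de Gevigney, Nguyen and Szigeti [13]. Our main step is to prove that any two acyclic codes, which generalize these packings, are joined by operations along which the loop determinant is affine. Solutions at different frequencies can then be glued by interpolation with units, a device from strong stabilization [14]. The closest cut conditions in control are those of Park and Sahai [11] for stabilization over LTI networks. Scalar messages for state estimation are studied in [15], and a different reconfiguration problem for arborescences is solved in [16].

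Section 2 fixes notation and Section 3 states the problem. Section 4 contains the results and their proofs. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb C^+=\{s:\operatorname{Re}s\ge0\}$. The operator $\operatorname{col}$ stacks matrices, $\langle v\rangle$ is the span of $v$, and $\mathbf 1_e$ is the unit column with its nonzero entry in position $e$.

The field of real rational functions of $q$ is $\mathbb R(q)$. A sequence $f_l\in\mathbb R(q)$ *converges to $f$ at $p\in\mathbb C$* if the order of vanishing of $f_l-f$ at $p$ tends to infinity. This convergence respects sums and products, and it is the same at $p$ and $\bar p$.

### 2.2 Graph Theory

The nodes are $\mathbf N=\{1,\dots,N\}$, and $\mathcal E$ is a finite set of *channels*. Channel $e$ carries one real signal from its tail $e^-$ to its head $e^+\ne e^-$. Parallel channels are allowed, so a link carrying a vector in $\mathbb R^\kappa$ counts as $\kappa$ channels. Different channels may carry different signals. The channels with head $i$ form $\mathrm{In}(i)$, and those with tail $i$ form $\mathrm{Out}(i)$.

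Channel $e$ *enters* $S\subseteq\mathbf N$ if $e^+\in S$ and $e^-\notin S$. Let $c(S)$ count the channels entering $S$. For $i\in S$, let $c_i(S)$ count those among them with head $i$. Counting channel by channel gives
$$c(X)+c(Y)\ge c(X\cap Y)+c(X\cup Y).\tag{1}$$
A matrix indexed by $\mathcal E\times\mathcal E$ is *acyclic* if some ordering of $\mathcal E$ makes it strictly lower triangular.

## 3 Problem Statement

The plant and the signals available at Node $i$ are
$$\dot x=Ax+Bu,\qquad y_i=C_ix,\qquad u_i=J_iu.\tag{2}$$
Here $x\in\mathbb R^n$, and the locally integrable input $u\in\mathbb R^m$ collects controls and disturbances. The matrix $J_i$ selects the components known at Node $i$.

**Assumption 1.** $B$ has full column rank.

**Remark 1.** The assumption enters only the necessity proofs. It is a restriction, because linearly dependent inputs cannot be merged when they are known at different nodes.

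Let $\mu_e$ be the signal on channel $e$. Node $i$ runs a real system of any finite order,
$$\begin{aligned}
\dot z_i&=N_iz_i+M_iu_i+L_iy_i+K_i\mu_{\mathrm{In}(i)},\\
\hat x_i&=F_i\operatorname{col}(z_i,y_i,\mu_{\mathrm{In}(i)}),\\
\mu_e&=a_ez_i+b_ey_i+\textstyle\sum_{f\in\mathrm{In}(i)}\theta_{ef}\mu_f,\qquad e\in\mathrm{Out}(i).
\end{aligned}\tag{3}$$
To exclude algebraic loops, $\Theta=[\theta_{ef}]$ must be acyclic. The observer is *one-hop* if $\Theta=0$, so that nothing is forwarded instantly. The observer of [4] is one-hop and uses $n$ channels on each directed link.

**Definition 1.** The network (3) is a DUIO if $x(t)-\hat x_i(t)\to0$ for every node, every input and all initial states. It is *internally stable* if the state matrix of the interconnected observers is Hurwitz.

For nonempty $S\subseteq\mathbf N$, let $C_S=\operatorname{col}(C_i:i\in S)$. Let $\bar B_S$ consist of the columns of $B$ whose inputs are known to no node of $S$. Define
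$$\delta_S(\lambda)=\dim\operatorname{Ker}\begin{bmatrix}\lambda I-A&-\bar B_S\\ C_S&0\end{bmatrix},\qquad
\delta_S(\infty)=\dim\operatorname{Ker}(C_S\bar B_S).\tag{4}$$
Thus $\delta_S(\lambda)$ is the dimension of the space of plant trajectories proportional to $\exp(\lambda t)$ on which all signals of $S$ vanish. It equals its minimum $\bar\delta_S$ over $\mathbb C$ except at finitely many $\lambda$. Under Assumption 1, $\delta_S(\infty)=\operatorname{rank}\bar B_S-\operatorname{rank}(C_S\bar B_S)$.

## 4 Distributed Unknown Input Observer Design

We first study a static problem over an arbitrary field. We then apply it over $\mathbb R(q)$ to obtain the continuous-time results, and finally turn to discrete time.

### 4.1 Codes and Exchanges

A *configuration* $\mathcal I$ over a field $\mathbb F$ consists of a channel set and matrices $R_1,\dots,R_N$ with $k$ columns. The rows of $R_i$ represent the linear functions of an unknown vector that Node $i$ can see. Let $\mathscr R_i$ be the row space of $R_i$, and let $\mathscr R_S=\sum_{i\in S}\mathscr R_i$.

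The *slack* of a nonempty set $S$ is $c(S)+\dim\mathscr R_S-k$. The configuration is *admissible* if no slack is negative. A set with zero slack is *tight*.

**Definition 2.** A *code* assigns rows $v_e\in\mathbb F^k$ and $r_e$ to each channel so that, with $Q_i=\operatorname{col}(R_i,\ v_f:f\in\mathrm{In}(i))$,
$$v_e=r_eQ_{e^-}\quad(e\in\mathcal E),\qquad \operatorname{rank}Q_i=k\quad(i\in\mathbf N).$$
Write the first relation as $v_e=\alpha_eR_{e^-}+\sum_f\beta_{ef}v_f$, where $\beta_{ef}=0$ unless $f\in\mathrm{In}(e^-)$. The *loop determinant* is $\Delta=\det(I-\beta)$. The code is *acyclic* if $\beta$ is, in which case $\Delta=1$.

The row $v_e$ is the content of a message, and $r_e$ says how its sender computes it. We use two reversible operations on codes.

A *rescaling* by nonzero scalars $\gamma_e$ multiplies $v_e$ and $\alpha_e$ by $\gamma_e$, and $\beta_{ef}$ by $\gamma_e/\gamma_f$. It preserves $\Delta$ and acyclicity.

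An *exchange* on a channel $e$ from $i$ to $j$ is specified by rows $\rho,\rho'$ such that $\rho Q_j=\rho'Q_i$ and the entry $\rho_e$ is zero. It makes the replacements
$$v_e\leftarrow v_e+\rho Q_j,\qquad r_e\leftarrow r_e+\rho',\qquad r_f\leftarrow r_f-\beta_{fe}\rho\quad(f\in\mathrm{Out}(j)).\tag{5}$$
In words, the sender adds a quantity that the receiver can compute from its other data, and the receiver subtracts it.

**Lemma 1.** *An exchange produces a code. The loop determinant after the exchange $(t\rho,t\rho')$ is an affine function of $t\in\mathbb F$.*

**Proof.** The exchange replaces $Q_j$ by $(I+\mathbf 1_e\rho)Q_j$ and leaves the other matrices $Q_h$ unchanged. Since $\rho_e=0$, the inverse of this factor is $I-\mathbf 1_e\rho$. So the rank is preserved, and (5) maintains all relations $v_f=r_fQ_{f^-}$.

Let $\tilde\rho,\tilde\rho'$ be the channel entries of $\rho,\rho'$, extended by zeros to $\mathcal E$. Both vanish at $e$. The new $\beta$ is $(\beta+t\mathbf 1_e\tilde\rho')(I-t\mathbf 1_e\tilde\rho)$. By the identity $\det(I-XY)=\det(I-YX)$, the new loop determinant is
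$$\det\big(I-\beta-t\mathbf 1_e(\tilde\rho'-\tilde\rho\beta)\big).$$
Only one row depends on $t$. ∎

A *step* is a pair $(e,v)$ with $v\in\mathscr R_{e^-}$. The configuration $\mathcal I/(e,v)$ is obtained by deleting $e$ and appending $v$ to $R_{e^+}$. The step is *feasible* if this configuration is admissible.

A step lowers the slack of $X$ by one if $e$ enters $X$ and $v\in\mathscr R_X$. Otherwise it leaves that slack unchanged. Hence, for admissible $\mathcal I$,
$$(e,v)\text{ is infeasible}\iff e\text{ enters a tight set }X\text{ with }v\in\mathscr R_X.\tag{6}$$

A code *starts with* $(e,v)$ if $v_e=v$ and row $e$ of $\beta$ is zero. Once $\alpha_e$ is fixed, the acyclic codes starting with $(e,v)$ correspond exactly to the acyclic codes of $\mathcal I/(e,v)$.

The next lemma is essentially the linear case of [13, Theorem 1.6] and its proof, whose method goes back to Lovász [17]. We prove it in the form needed here.

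**Lemma 2.** *A configuration has an acyclic code if and only if it is admissible. In an admissible configuration the following hold.*

*(a) If $X,Y$ are tight and intersect, then $X\cap Y$ and $X\cup Y$ are tight, and $\mathscr R_{X\cap Y}=\mathscr R_X\cap\mathscr R_Y$.*

*(b) For each $e$, the rows $v\in\mathscr R_{e^-}$ for which $(e,v)$ is infeasible form a subspace or the empty set.*

*(c) If a proper subspace $\mathscr N\subset\mathbb F^k$ contains some $\mathscr R_i$, there is a feasible step $(g,v)$ with $v\notin\mathscr N$.*

**Proof.** (a) By (1) and $\mathscr R_{X\cap Y}\subseteq\mathscr R_X\cap\mathscr R_Y$, the slacks of $X\cap Y$ and $X\cup Y$ sum to at most zero. Both are nonnegative, so equality holds throughout.

(b) By (a), the union of the tight sets entered by $e$, if there are any, is again such a set. Apply (6).

(c) Let $Z=\{i:\mathscr R_i\subseteq\mathscr N\}$. Admissibility gives $\mathscr R_{\mathbf N}=\mathbb F^k$. So $\mathbf N$ is tight, meets $Z$, and is not contained in $Z$. Let $Y$ be a minimal set with these three properties. Since $\mathscr R_{Y\cap Z}\subsetneq\mathscr R_Y$,
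$$c(Y\cap Z)\ge k-\dim\mathscr R_{Y\cap Z}>k-\dim\mathscr R_Y=c(Y).$$
Some channel $g$ therefore runs from $Y\setminus Z$ to $Y\cap Z$. Choose $v\in\mathscr R_{g^-}\setminus\mathscr N$.

Suppose $(g,v)$ is infeasible, and take $X$ from (6). By (a), $X\cap Y$ is tight and $v\in\mathscr R_{X\cap Y}$, so $X\cap Y\not\subseteq Z$. This set contains $g^+\in Z$ and omits $g^-$, which contradicts the minimality of $Y$.

We now construct an acyclic code by induction on $|\mathcal E|$. If every $\mathscr R_i$ equals $\mathbb F^k$, send zeros. Otherwise (c) gives a feasible step, and the induction hypothesis applies after it.

Conversely, take an acyclic code and a nonempty set $S$. By induction along the ordering, every message sent by a node of $S$ lies in the span of $\mathscr R_S$ and the $c(S)$ entering messages. This span contains the rows of $Q_i$ for $i\in S$, so it has dimension $k$. ∎

Call two acyclic codes *linked* if one can be turned into the other by exchanges and rescalings, with all intermediate codes acyclic. The rescalings can always be postponed to the end, by rescaling the rows $\rho,\rho'$ accordingly. The following lemma is the combinatorial core of the paper.

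**Lemma 3.** *Any two acyclic codes of a configuration are linked.*

**Proof.** We use induction on $|\mathcal E|$, the empty case being trivial. By Lemma 2, every acyclic code starts with a feasible step, and every feasible step starts an acyclic code.

Consider two acyclic codes that start with the same step $(e,v)$. An exchange with $\rho=0$ makes their rows $r_e$ equal. They are then linked as codes of $\mathcal I/(e,v)$, by induction. The operations involved are also operations in $\mathcal I$, and they leave $r_e$ unchanged because row $e$ of $\beta$ is zero. So the two codes are linked.

We may therefore call two feasible steps *equivalent* if the acyclic codes starting with them are linked. We must show that all feasible steps are equivalent.

Call steps $\sigma,\sigma'$ of $\mathcal I$ on different channels *compatible* if $\mathcal I/\sigma/\sigma'=\mathcal I/\sigma'/\sigma$ is admissible. In that case one acyclic code starts with both. Compatible steps are thus feasible and equivalent.

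*Steps on the same channel.* Let $e$ run from $i$ to $j$, and let $(e,v)$ and $(e,v')$ be feasible. We show that they are equivalent, in three cases.

1. *The channel $e$ enters no tight set.* Then $(e,0)$ is feasible. Take an acyclic code starting with it. As $v_e=0$, we may set column $e$ of $\beta$ to zero and write $v=\rho Q_j$ with $\rho_e=0$. Also write $v=\rho'Q_i$ using only the rows of $R_i$. This exchange preserves $\beta$ and yields a code starting with $(e,v)$. The same applies to $v'$.

2. *The channel $e$ enters a tight set and $\dim\mathscr R_j\ge k-1$.* By (6), neither $v$ nor $v'$ lies in $\mathscr R_j$. So $v'=\gamma v+w$ with $\gamma\ne0$ and $w\in\mathscr R_i\cap\mathscr R_j$. Rescale $e$ by $\gamma$. Then add $w$ by an exchange that uses only the rows of $R_i$ and $R_j$, which does not alter $\beta$.

3. *$\dim\mathscr R_j\le k-2$.* Apply Lemma 2(c) in $\mathcal I/(e,v)$ with $\mathscr N=\mathscr R_j+\langle v\rangle$. The resulting step $\sigma$ does not have tail $j$, so it is a step of $\mathcal I$, compatible with $(e,v)$. Obtain $\sigma'$ from $v'$ in the same way. By Lemma 2(b) in $\mathcal I/\sigma$, the rows $v''\in\mathscr R_i$ for which $(e,v'')$ is incompatible with $\sigma$ form a proper subspace of $\mathscr R_i$ or the empty set. The same holds for $\sigma'$. No vector space is a union of two proper subspaces, so some $(e,v'')$ is compatible with both. This gives the chain of equivalent steps $(e,v),\ \sigma,\ (e,v''),\ \sigma',\ (e,v')$.

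*Steps on different channels.* Suppose $\sigma=(e,v)$ and $\sigma'=(f,v')$ are feasible and inequivalent. Then $e\neq f$ and the steps are incompatible, so some set $X$ has negative slack in $\mathcal I/\sigma/\sigma'$. Applying the steps in both orders shows that $X$ is tight in $\mathcal I/\sigma$ and in $\mathcal I/\sigma'$, that both channels enter $X$, and that
$$\mathscr N:=\mathscr R_X+\langle v\rangle=\mathscr R_X+\langle v'\rangle.$$
This subspace is proper, because $X$ is tight in $\mathcal I/\sigma$ and is still entered by $f$. Among all such triples $(\sigma,\sigma',X)$, choose one with $\dim\mathscr N$ maximal.

Lemma 2(c) gives a feasible step $\sigma''=(g,v'')$ with $v''\notin\mathscr N$. It is inequivalent to at least one of $\sigma,\sigma'$, and by symmetry we may take this to be $\sigma'$. Let $Y$ have negative slack in $\mathcal I/\sigma'/\sigma''$.

Both $X$ and $Y$ are tight in $\mathcal I/\sigma'$ and contain $f^+$, so $X\cup Y$ is tight there. The channel $g$ enters $Y$. Its tail is outside $X$, since $v''\notin\mathscr R_X$. Thus $g$ enters $X\cup Y$. Moreover $v''\in\mathscr R_Y+\langle v'\rangle$, so $X\cup Y$ has negative slack in $\mathcal I/\sigma'/\sigma''$.

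The subspace of the triple $(\sigma'',\sigma',X\cup Y)$ is $\mathscr R_{X\cup Y}+\langle v'\rangle$. It contains both $\mathscr N$ and $v''$, which contradicts maximality. ∎

### 4.2 Fundamental Results in Continuous Time

Put $q=1/(s+1)$. This maps $\mathbb C^+\cup\{\infty\}$ onto the disc $\mathcal K_c=\{q:|q-\frac12|\le\frac12\}$, and $\infty$ to $0$. A rational function is proper and stable exactly when it has no pole in $\mathcal K_c$. With $k=n+m$, define
$$R_i(q)=\begin{bmatrix}I-q(A+I)&-B\\ C_i&0\\ 0&J_i\end{bmatrix},\qquad \xi=\begin{bmatrix}x\\ qu\end{bmatrix}.\tag{7}$$
Here transfer functions act on signals as causal convolutions. The plant equations read
$$R_i\xi=\operatorname{col}\big(\exp(-t)x(0),\ y_i,\ qu_i\big).\tag{8}$$
Comparison with (4) gives, for $\lambda\in\mathbb C^+\cup\{\infty\}$,
$$\dim\operatorname{Ker}\operatorname{col}\big(R_i(q):i\in S\big)=\delta_S(\lambda)\quad\text{at }q=1/(\lambda+1).\tag{9}$$

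**Definition 3.** For real polynomial matrices $R_i$, a code over $\mathbb R(q)$ is *regular at $p$* if no $v_e$ or $r_e$ has a pole at $p$, every $Q_i(p)$ has rank $k$, and $\Delta(p)\ne0$.

**Lemma 4.** *If the configuration $(R_i(p))_i$ is admissible, some acyclic code over $\mathbb R(q)$ is regular at $p$.*

**Proof.** Apply Lemma 2 over $\mathbb R$ if $p$ is real, and over $\mathbb C$ otherwise. Replace each nonzero entry of each $r_e$ by a real polynomial with that value at $p$. Then define the $v_e$ recursively. Evaluation at $p$ returns the original code. ∎

**Lemma 5.** *Let $\mathcal K\subset\mathbb C$ be compact, let $\mathcal Z$ be a finite conjugation-invariant set of zeros of $d\in\mathbb R(q)$, and let $\nu\ge1$. There is a real polynomial $U$ without zeros in $\mathcal K$ such that $U-1-d$ vanishes to order at least $\nu$ on $\mathcal Z$.*

**Proof.** Choose real Hermite interpolants $P$ and $h$ that agree to order $\nu$ on $\mathcal Z$ with $1+d$ and its principal logarithm, respectively. Let $\omega=\prod_{z\in\mathcal Z}(q-z)^\nu$. Then $(\exp h-P)/\omega$ is entire. For a Taylor polynomial $\phi$ of this function of high degree, $U=P+\omega\phi$ is close enough to $\exp h$ to have no zero in $\mathcal K$. ∎

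**Theorem 1 (Stability).** *Suppose a code for (7) is regular throughout $\mathcal K_c$ and $\beta(0)$ is acyclic. Then there is an internally stable DUIO with $\Theta=\beta(0)$. Its errors are independent of the input and decay exponentially.*

**Proof.** The $k\times k$ minors of $Q_i$ have no common zero in $\mathcal K_c$. By Bézout's identity, some polynomial combination of them has no zero there. Combining the corresponding adjugates gives a proper stable $\Gamma_i$ with $\Gamma_iQ_i=I$.

Let Node $i$ run a minimal realization of
$$\mu_e=r_e\eta_i\quad(e\in\mathrm{Out}(i)),\qquad \hat x_i=[I_n\ \ 0]\,\Gamma_i\eta_i,\qquad \eta_i=\operatorname{col}(0,y_i,qu_i,\mu_{\mathrm{In}(i)}).\tag{10}$$
This has the form (3), with $N_i$ Hurwitz and $\Theta=\beta(0)$. Since $\det(I-\Theta)=1$, the characteristic polynomial of the interconnection is $\Delta\prod_i\det(sI-N_i)$. It has no zero in $\mathbb C^+$.

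Let $V=\operatorname{col}(v_e)$. By (8) and $v_e=r_eQ_{e^-}$, the signal $(I-\beta)(\mu-V\xi)$ depends only on the initial states and decays exponentially. As $(I-\beta)^{-1}$ is proper and stable, the same holds for $\mu-V\xi$, and hence for $\eta_i-Q_i\xi$. Applying $[I_n\ \ 0]\Gamma_i$ and adding the decaying free response of Node $i$ proves the claim. ∎

Lemma 4 supplies a different code at each frequency. The next theorem combines them into one code, which in general is no longer acyclic.

**Theorem 2 (Feasibility).** *Let $\mathcal K$ be a compact conjugation-invariant set containing $0$. Let $R_i$ be real polynomial matrices whose configuration is admissible at every point of $\mathcal K\setminus\{0\}$. Let $\mathcal C^0$ be an acyclic code over $\mathbb R(q)$, and let $\nu\ge1$.*

*Then there is a code that is regular throughout $\mathcal K\setminus\{0\}$ and agrees to order $\nu$ at $0$ with a rescaling of $\mathcal C^0$. The rescaling factors have neither zeros nor poles at $0$.*

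**Proof.** In this proof each code is accompanied by left inverses $\Gamma_i$ of its matrices $Q_i$. An exchange replaces $\Gamma_j$ by $\Gamma_j(I-\mathbf 1_e\rho)$, and a rescaling scales the columns of the $\Gamma_i$.

Fix left inverses for $\mathcal C^0$. Let $\mathcal P$ consist of $0$ and all poles in $\mathcal K$ of $\mathcal C^0$ and these inverses. Data attached to conjugate points of $\mathcal P$ will always be identical. Let $\mathbb A\subset\mathbb R(q)$ be the ring of functions with no pole in $\mathcal K\setminus\mathcal P$. Given any $f_p\in\mathbb R(q)$ for $p\in\mathcal P$, some sequence in $\mathbb A$ converges to $f_p$ at each $p$. This follows from the Chinese remainder theorem after clearing the poles in $\mathcal P$.

Call a code *good* if its entries and left inverses lie in $\mathbb A$ and $\Delta$ is a unit of $\mathbb A$. A good code is regular on $\mathcal K\setminus\mathcal P$. Call a family $(\mathcal C_p)_{p\in\mathcal P}$ of acyclic codes *attainable* if one sequence of good codes converges to $\mathcal C_p$ at each $p$, left inverses included. The constant family $\mathcal C^0$ is attainable.

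*Claim.* An attainable family remains attainable when one member undergoes an exchange whose result is acyclic.

Let the exchange be on $e$, from $i$ to $j$. Let $(\rho_p,\rho_p')$ be its data at the point concerned, and $(0,0)$ at the other points. Let $\mathcal G_l$ be good codes converging to the original family. Choose rows $\rho_l,\psi_l$ over $\mathbb A$ that converge to $\rho_p,\rho_p'$ at each $p$, with the $e$-entry of $\rho_l$ equal to zero. Using the matrices of $\mathcal G_l$, set
$$\rho_l'=\psi_l+(\rho_lQ_j-\psi_lQ_i)\Gamma_i.$$
Then $\rho_l'Q_i=\rho_lQ_j$, and $\rho'_l$ converges to $\rho_p'$ at each $p$.

Let $\mathcal G_l(t)$ result from the exchange $(t\rho_l,t\rho_l')$, and let $\Delta_l(t)$ be its loop determinant. Its entries lie in $\mathbb A$ whenever $t\in\mathbb A$. If $t_l\to1$ at every $p$, then $\mathcal G_l(t_l)$ converges to the new family. It remains to choose such $t_l\in\mathbb A$ with $\Delta_l(t_l)$ a unit.

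By Lemma 1,
$$\Delta_l(t)=\Delta_l(0)(1+td_l),\qquad d_l=\Delta_l(1)/\Delta_l(0)-1\in\mathbb A.$$
Both families are acyclic, so $\Delta_l(0)$ and $\Delta_l(1)$ converge to $1$ at each $p$. Hence $d_l$ vanishes on $\mathcal P$ for large $l$.

If $d_l=0$, take $t_l=1$. Otherwise apply Lemma 5 to the set of all zeros of $d_l$ in $\mathcal K$, with an order exceeding their multiplicities by at least $l$. With the resulting polynomial $U_l$, put
$$t_l=\frac{U_l-1}{d_l}=1+\frac{U_l-1-d_l}{d_l}.$$
This function has no pole in $\mathcal K$ and converges to $1$ at each $p\in\mathcal P$. Also $\Delta_l(t_l)=\Delta_l(0)U_l$ is a unit of $\mathbb A$. The claim follows.

For each $p\in\mathcal P\setminus\{0\}$, Lemma 4 gives an acyclic code $\mathcal C^p$ regular at $p$. By Lemma 3 over $\mathbb R(q)$, finitely many exchanges lead through acyclic codes from $\mathcal C^0$ to a rescaling of $\mathcal C^p$, say by factors $\gamma_e^p$. By repeated use of the claim, these rescaled codes, together with $\mathcal C^0$ at $0$, form an attainable family.

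Choose $\gamma_e\in\mathbb R(q)$ with all finite zeros and poles in $\mathcal P\setminus\{0\}$, such that $\gamma_e\gamma_e^p$ is finite and nonzero at $p$ for each $p\in\mathcal P\setminus\{0\}$. Rescale the approximating codes by the $\gamma_e$. They remain good, and their limit at each $p\ne0$ is now regular at $p$. A sufficiently late term has the same value as the limit at each such $p$, and agrees with the rescaled $\mathcal C^0$ to order $\nu$ at $0$. It is the required code. ∎

We can now state the main result.

**Theorem 3 (Existence).** *Under Assumption 1, a DUIO of the form (3) exists if and only if every nonempty $S\subseteq\mathbf N$ satisfies*

*(i) $\operatorname{rank}\bar B_S-\operatorname{rank}(C_S\bar B_S)\le c(S)$;*

*(ii) $\delta_S(\lambda)\le c(S)$ for all $\lambda\in\mathbb C^+$.*

*A one-hop DUIO exists if and only if every nonempty $S$ satisfies (ii) and*

*(i′) $\operatorname{rank}\bar B_S-\operatorname{rank}(C_S\bar B_S)\le c_i(S)$ for all $i\in S$.*

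*In both cases the DUIO can be chosen internally stable, with exponentially decaying errors that do not depend on the input.*

**Proof.** *(Sufficiency)* By (9), condition (ii) says that (7) is admissible on $\mathcal K_c\setminus\{0\}$. Condition (i) says that it is admissible at $0$. Under (i), Lemma 4 gives an acyclic code $\mathcal C^0$ regular at $0$.

Under (i′), we can choose such a code with $\beta=0$. We use the defect form of Rado's theorem [18]: from a finite family of subspaces of a finite-dimensional space, one can select one vector each so as to span the space if and only if, for every subfamily, the codimension of its sum is at most the number of members left out.

Apply this to the images of $\mathscr R_{e^-}(0)$, $e\in\mathrm{In}(i)$, in $\mathbb R^k/\mathscr R_i(0)$. For a subfamily, let $S$ consist of $i$ and the tails of its channels. The codimension is $\delta_S(\infty)\le c_i(S)$, and at least $c_i(S)$ channels are left out. So there are constant rows $\alpha_e$ for which $v_e=\alpha_eR_{e^-}$ gives every $Q_i(0)$ rank $k$.

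In either case, apply Theorem 2 with $\mathcal K=\mathcal K_c$ and $\nu=1$. The resulting code is regular at $0$ as well. Its matrix $\beta(0)$ is acyclic, and is zero in the second case. Theorem 1 provides the observer.

*(Necessity of (ii))* By linearity we may use complex trajectories. Fix $S$ and $\lambda\in\mathbb C^+$, and put $\mathcal D=d/dt-\lambda$. Let $\mathscr U$ be the space of plant trajectories $(x_0,u_0)\exp(\lambda t)$ on which all signals of $S$ vanish. Its dimension is $\delta_S(\lambda)$.

Consider the nodes outside $S$, with every message sent by $S$ set to zero. Let $\mathscr W$ consist of the pairs formed by a trajectory in $\mathscr U$ and a response of these nodes that is annihilated by a power of $\mathcal D$. This space is finite-dimensional and $\mathcal D$-invariant. It projects onto $\mathscr U$, because a linear differential equation forced by $\exp(\lambda t)$ has a solution of that type. Let $\mathscr W'$ be the space of the resulting signals on the channels entering $S$.

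Suppose an element of $\mathscr W$ gives zero on these channels. Together with $z_i=0$ for $i\in S$, it solves the equations of the whole network, and $\hat x_i=0$ on $S$. Hence $x\to0$. This forces $x_0=0$, and then $u_0=0$ by Assumption 1.

The projection onto $\mathscr U$ therefore factors through a surjection $\mathscr W'\to\mathscr U$ that commutes with $\mathcal D$. Since $\mathcal D$ vanishes on $\mathscr U$,
$$\delta_S(\lambda)\le\dim(\mathscr W'/\mathcal D\mathscr W')=\dim\operatorname{Ker}(\mathcal D|_{\mathscr W'})\le c(S).\tag{11}$$

*(Necessity of (i) and (i′))* Take $\bar u\in\mathbb R^m$ and the input $\lambda\bar u\exp(\lambda t)$, with $\lambda>0$ large. The plant and observers have a solution proportional to $\exp(\lambda t)$, and along it $\hat x_i=x$. As $\lambda\to\infty$, its initial state tends to $x=B\bar u$, $z_j=M_jJ_j\bar u$. At this state the algebraic equations in (3) therefore give $\hat x_i=B\bar u$, with messages that are linear in $\bar u$.

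Restrict to the $\bar u$ with $J_j\bar u=0$ and $C_jB\bar u=0$ for all $j\in S$. They form a space of dimension $\delta_S(\infty)$, on which $z_j=0$ and $y_j=0$ for $j\in S$. If the $c(S)$ entering messages vanish, so do all messages sent by $S$, since $\Theta$ is acyclic. Then $B\bar u=0$, so $\bar u=0$. This proves (i).

If $\Theta=0$, the messages sent by $S$ vanish in any case. The same conclusion then follows when only the $c_i(S)$ entering messages with head $i$ vanish. This proves (i′). ∎

**Remark 2.** For $S=\mathbf N$ we have $c(S)=0$, and (i)–(ii) are the centralized conditions of [3]. Let $\kappa$ be the maximum of $\delta_{\{i\}}(\lambda)$ over all $i$ and all $\lambda\in\mathbb C^+\cup\{\infty\}$. Since $\delta_S\le\delta_{\{i\}}$ for $i\in S$, the centralized conditions suffice on any strongly connected graph with $\kappa$ channels per link. On a directed ring, no smaller uniform number works.

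With $\kappa$ channels per link, (i′) reduces to $\operatorname{rank}(C_S\bar B_S)=\operatorname{rank}\bar B_S$ for each set $S$ formed by a node and its in-neighbours. Thus the rank condition of [4] is needed only for neighbourhoods.

**Remark 3.** The joint detectability condition of [4] is also unnecessary within the class (3). Take $A=\operatorname{diag}(1,2)$, $B=I_2$ and $C_1=C_2=[1\ \ 1]$, and let Node $i$ know the $i$-th input. Both undetectable subspaces of [4] equal $\operatorname{Ker}C_1\neq0$. Yet (i′) and (ii) hold with one channel in each direction.

### 4.3 Extension to Discrete Time, Delays and Switching Topologies

Consider $x(t+1)=Ax(t)+Bu(t)$ with the same local signals. The set of available channels may vary periodically in a known way. Each available channel sends one real number per step, which arrives after a known fixed delay of at least one step. Let $\bar c(S)$ be the average number of channels entering $S$. The graph need not be connected at any single instant.

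Each node is now a causal system driven by $y_i$, $u_i$ and the received messages. Messages in transit count as states. A *DUIO with lag $d$* satisfies $\hat x_i(t+d)-x(t)\to0$ for all nodes, inputs and initial states.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) On a fixed network, a finite-dimensional LTI DUIO with some lag exists if and only if $\delta_S(\lambda)\le c(S)$ for all nonempty $S$ and all $|\lambda|\ge1$.*

*(b) A finite-dimensional linear periodic DUIO, with some period and some lag, exists if and only if each nonempty $S$ satisfies either $\bar\delta_S<\bar c(S)$, or $\delta_S(\lambda)=\bar c(S)$ for all $|\lambda|\ge1$.*

*(c) Suppose $\bar\delta_S>\bar c(S)$. Take any causal observers, possibly nonlinear and time-varying, with fixed initial states and with messages that depend continuously on the sender's data. For $x(0)=0$, every $i\in S$ and every $d$, the supremum of $|\hat x_i(t+d)-x(t)|$ over times and inputs is infinite.*

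**Proof.** Let $q$ be the unit delay, regard signals as power series in $q$, and put $\xi=\operatorname{col}(x,u)$. Replace the first block row of (7) by $[I-qA\ \ -qB]$. Then $R_i\xi=\operatorname{col}(x(0),y_i,u_i)$, and (9) holds at $q=1/\lambda$ for finite $\lambda\neq0$.

(a) Necessity follows as in (11), with $\mathcal D$ equal to the forward shift minus $\lambda$.

For sufficiency, let $\mathcal K$ be the closed unit disc and let $\tau\ge1$ bound the delays. Ranks over $\mathbb R(q)$ are at least the ranks at $q=1$, so Lemma 2 gives an acyclic code over $\mathbb R(q)$. Rescale it by powers of $q$ whose exponents grow quickly along its ordering, so that every $r_e$ vanishes to order at least $\tau$ at $0$.

Theorem 2 with $\nu=\tau$ gives a code with the same property that is regular on $\mathcal K\setminus\{0\}$. The factor $q^\tau$ in $r_e$ accommodates the channel delay. It also gives $\Delta(0)=1$, so the $v_e$ have no pole at $0$. Choose left inverses $\Gamma_i$ without poles in $\mathcal K\setminus\{0\}$, and choose $d$ so that no $q^d\Gamma_i$ has a pole at $0$. Use (10) with $u_i$ in place of $qu_i$ and $q^d\Gamma_i$ in place of $\Gamma_i$. The error calculation of Theorem 1 applies unchanged.

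(b) Let $T$ be a multiple of the network period. We show that a $T$-periodic DUIO with some lag exists if and only if
$$\sum_{\lambda^T=\Lambda}\delta_S(\lambda)\le T\bar c(S)\qquad\text{for all nonempty }S\text{ and all }|\Lambda|\ge1.\tag{12}$$

For necessity, repeat (11) with $\mathcal D$ equal to the shift by $T$ steps minus $\Lambda$. Take for $\mathscr U$ the direct sum, over $\lambda^T=\Lambda$, of the spaces of trajectories $(x_0,u_0)\lambda^t$ invisible to $S$. On the space of all entering message sequences, the kernel of $\mathcal D$ has dimension $T\bar c(S)$.

For sufficiency, group the samples into blocks of length $T$, and treat each transmission in a block as a separate channel. Multiplication by $R_i(q)$ becomes a polynomial matrix in $q^T$. Its value at $q^T=1/\Lambda$ represents multiplication by $R_i(q)$ modulo $q^T-1/\Lambda$. This polynomial has simple roots, so the Chinese remainder theorem shows that the nullity for $S$ is the left side of (12). The construction in (a) now applies to the blocks, with enough blocks of delay for all data to arrive before they are used. It yields a $T$-periodic observer.

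Finally, $\sum_\lambda(\delta_S(\lambda)-\bar\delta_S)$ is a finite sum of nonnegative terms. If $\bar\delta_S<\bar c(S)$, the inequality for $S$ holds for all large $T$. If $\bar\delta_S>\bar c(S)$, it never holds. In the case of equality, it holds exactly when $\delta_S(\lambda)=\bar\delta_S$ for all $|\lambda|\ge1$.

(c) The common kernel of the $R_j$, $j\in S$, contains $\bar\delta_S$ polynomial vectors that are independent over $\mathbb R(q)$. Let $\ell$ bound their degrees. Their shifts by $0,\dots,T-1$ steps span a space of plant trajectories of dimension $T\bar\delta_S$. These trajectories have $x(0)=0$, are supported in $[0,T+\ell)$, and are invisible to $S$. By Assumption 1, $\max_t|x(t)|$ is a norm on this space.

The messages entering $S$ before time $T+\ell+d$ define a continuous map from this space to one of dimension $T\bar c(S)+O(1)$. For large $T$ the latter dimension is smaller. By the Borsuk–Ulam theorem, every sphere of radius $r$ then contains two opposite trajectories that produce the same entering messages. They produce the same estimates in $S$ before time $T+\ell+d$, so one of them has an error of at least $r$. ∎

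## 5 Examples

In both examples $q=1/(s+1)$. The plant has states $\varphi_1=qw_1$ and $\varphi_2=qw_2$, where the inputs $w_1,w_2$ are unknown to every node.

**Example 1 (A saturated ring).** Add the state $\varphi_3=q\varphi_2$, and take
$$y_1=\varphi_1,\qquad y_2=\varphi_1+\varphi_3,\qquad y_3=\varphi_1+\varphi_2-\varphi_3.$$
The network is the ring $1\to2\to3\to1$, with one channel per link. Every node violates the local rank condition.

As functions of $(\varphi_1,\varphi_2)$, the outputs are the rows $(1,0)$, $(1,q)$ and $(1,1-q)$. Thus $\delta_{\{i\}}\equiv1=c(\{i\})$, each pair has $\delta_S\le1$, and $\delta_{\mathbf N}\equiv0$. By Theorem 3 a DUIO exists. It cannot be one-hop, since (i′) fails for $S=\{1,2\}$ and $i=2$.

The pairs $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$ lose rank at $q=0$, $\frac12$ and $1$, respectively. Hence no message can depend on its sender's output alone, and no acyclic code is regular on all of $\mathcal K_c$. Feedback around the ring is unavoidable.

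Writing $\mu_i$ for the message sent by Node $i$, one solution is $\dot z_i=-z_i+\zeta_i$, with
$$\begin{aligned}
\zeta_1&=\mu_3-y_1,&\zeta_2&=\mu_1+y_2,&\zeta_3&=\mu_2+y_3,\\
\mu_1&=\zeta_1-y_1-z_1,&\mu_2&=2z_2-y_2,&\mu_3&=z_3+y_3.
\end{aligned}$$
For $\varepsilon_i=\varphi_3-z_i$, substitution shows that the three differences $\varphi_2-\zeta_i$ equal $\varepsilon_3$, $\varepsilon_3-\varepsilon_1$ and $2\varepsilon_2$. Therefore
$$\dot\varepsilon=\begin{bmatrix}-1&0&1\\-1&-1&1\\0&2&-1\end{bmatrix}\varepsilon .$$
The characteristic polynomial $s^3+3s^2+s+1$ is Hurwitz. Each node thus recovers $\varphi_2$ and $\varphi_3$, and then $\varphi_1$ from its own output.

**Example 2 (A broadcast channel).** Add instead the states $\varphi_3=q\varphi_1$ and $\varphi_4=q\varphi_2$. Node 1 measures the whole state, while
$$y_2=\varphi_1-\varphi_3+\varphi_4,\qquad y_3=\varphi_1-\varphi_3-\varphi_4.$$
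There is one channel from Node 1 to each of the other nodes. The rows $(1-q,\pm q)$ never vanish, so a DUIO exists. The cut inequalities hold even if the two channels are counted as one.

Nevertheless, no internally stable DUIO sends the same signal on both channels. That signal would be $g_1\varphi_1+g_2\varphi_2$ with $g_1,g_2$ real, proper and stable. Stable reconstruction at Nodes 2 and 3 requires both determinants $(1-q)g_2\mp qg_1$ to have no zero on $[0,1]$. Their product equals $g_2(0)^2$ at $q=0$ and $-g_1(1)^2$ at $q=1$, so it must vanish somewhere on that interval.

## 6 Conclusions and Future Work

For plants with an injective input matrix and networks of point-to-point scalar channels, existence of a linear time-invariant DUIO has been reduced to one inequality for each set of nodes and each unstable frequency, together with a condition at infinity. Although all frequencies must be served by the same real, stable filters, they impose no joint constraint. The same method gives exact conditions for discrete-time estimation with a finite lag under delays and periodic switching.

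The construction is centralized and uses the exact plant and network. It gives no useful bound on the observer orders, the lag or the amplification of noise. Such bounds remain to be found, as do exact conditions for a prescribed lag and for broadcast channels.
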